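# The Dual Dimension in Stochastic Three-Composite Optimization: Nearly Matching Bounds for Non-Randomized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex problem of minimizing $f(x)+g(x)+h(Ax)$ on a domain of diameter $D_g$. The smooth function $f$ is seen through stochastic gradients, $g$ and the Lipschitz function $h$ are known completely, and $A\in\mathbb R^{m\times d}$ is seen through matrix-vector products. Zhao, Haskell and Tan bound the error due to the last term using the product of $\|A\|$ and the diameter of $\operatorname{dom}h^*$. We determine what is possible with the Lipschitz constant $M$ of $h\circ A$ instead. For methods with unlimited computation and no internal randomization, and for $K\le\min\{m,d-2\}/2$ queries, the minimax error due to this term is $MD_g\min\{K^{-1/2},\sqrt m\,K^{-3/2}\}$, up to a factor $O(\sqrt{\ln m})$. The main result is the lower bound, which uses a norm built from a random tree code. An accelerated stochastic primal-dual method that learns its dual metric gives the upper bound.

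## 1 INTRODUCTION

This paper concerns the three-composite problem

$$P^*=\min_{x\in\mathbb R^d}\big[P(x)\triangleq f(x)+g(x)+h(Ax)\big].\tag{1}$$

The three functions are convex, closed and proper, and $\nabla f$ is $L$-Lipschitz. The matrix $A\in\mathbb R^{m\times d}$ satisfies $\|A\|\le B$. The domains of $g$ and of the conjugate $h^*$ have diameters at most $D_g$ and $D_{h^*}$. A stochastic oracle returns estimates of $\nabla f$ that, conditionally on the past, are unbiased and have variance at most $\sigma^2$.

Zhao, Haskell and Tan [1], building on [2], solve (1) in $K$ iterations with expected error

$$O\!\left(\frac{LD_g^2}{K^2}+\frac{BD_{h^*}D_g}{K}+\frac{\sigma D_g}{\sqrt K}\right).\tag{2}$$

This is optimal in terms of the parameters that it contains. However, $BD_{h^*}$ depends on how the last term of (1) is factored. An intrinsic measure of that term is its Lipschitz constant, so we also assume that

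$$h\circ A\ \text{ is $M$-Lipschitz on }\mathbb R^d.\tag{3}$$

The two constants can be far apart, even for the graph penalties used in [1]. Let $h=\|\cdot\|_1$, and let $A$ be the incidence matrix of a star with $r$ edges together with a disjoint path with $r^2$ edges. Then $BD_{h^*}\ge2r^{3/2}$. On the other hand, $\|Ax\|_1\le\sum_v\deg(v)|x_v|$, so (3) holds with $M=3r$.

One might hope that a method tailored to $h$, through a preconditioner or a Bregman distance, could always replace $BD_{h^*}$ by $M$ in (2). We show that for non-randomized methods the replacement has a polynomial cost in the dual dimension $m$. We determine this cost up to a factor $O(\sqrt{\ln m})$.

### 1.1 Saddle-Point Form and Oracle Model

Problem (1) is the primal problem of the saddle function

$$S(x,y)\triangleq f(x)+g(x)+\langle Ax,y\rangle-h^*(y).$$

The primal-dual gap $G(x,y)\triangleq\sup_{y'}S(x,y')-\inf_{x'}S(x',y)$ is at least $P(x)-P^*$. We prove upper bounds for $G$ and lower bounds for $P-P^*$, so each result holds for both criteria.

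A *method* receives $g$, $h$, the horizon and the parameter bounds, and may compute anything from them. It learns about $f$ from the stochastic oracle. It learns about $A$ from *queries*: any pair $(x,y)\in\mathbb R^d\times\mathbb R^m$ is answered by $(Ax,A^Ty)$. The method is *non-randomized* if its oracle calls and its output are functions of the given data and the earlier answers. Algorithm 1 of [1] is non-randomized in this sense. Proximal steps for $g$ and $h$, in any geometry, are free in this model.

### 1.2 Related Works

Nemirovski [3] and Ouyang and Xu [4] proved lower bounds for matrix-vector queries, and Xin and Deng [5] recently extended this approach to Hölder-smooth problems. Under (3), the argument of [3, 4] gives $\Omega(MD_g/K)$. We know of no stronger published bound in this model. In the other direction, accelerated subgradient methods [6] replace the middle term of (2) by $MD_g/\sqrt K$.

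When $h$ is the maximum of the coordinates, Kornowski and Shamir [7] showed that deterministic methods need $\widetilde\Omega(\epsilon^{-2/3})$ queries for relative accuracy $\epsilon$. Karmarkar, O'Carroll and Sidford [8] matched this. The $\Omega(\epsilon^{-2})$ bound in [7] is for a weaker, one-sided oracle.

Our algorithm is closest to [9, Theorem 1.5], which solves Euclidean composite games on unit balls with $O(\|A\|_F^{2/3}\epsilon^{-2/3})$ queries. Our upper bound in terms of $m$ comes from combining the "smooth-until-proven-guilty" idea of [9] with John's theorem.

Exponents of the same form occur in highly parallel nonsmooth optimization [10], with the primal dimension in place of $m$. That oracle model is different, and we use no reduction to it.

### 1.3 Lower Bound and Optimality

For $\mu>0$, define

$$\Psi_K(\mu)\triangleq\min\left\{\frac{M}{\sqrt K},\ \frac{BD_{h^*}}{K},\ \frac{M\sqrt\mu}{K^{3/2}}\right\}.\tag{4}$$

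Let $K\le\min\{m,d-2\}/2$. We show that the middle term of (2) can be lowered to $O(D_g\Psi_K(m))$. We also show that every non-randomized method has worst-case error $\Omega(D_g\Psi_K(m/\ln m))$. A restriction of this kind on $K$ is necessary, since $\min\{m,d\}$ queries reveal $A$.

These are statements about oracle complexity. The hard norm depends on $K$ and is obtained probabilistically, and we do not claim that its proximal operator is cheap. The algorithm attaining the third term of (4) may need expensive computations with $h$.

### 1.4 Main Contributions

First, we prove the lower bound for non-randomized methods (Theorem 3). When $BD_{h^*}$ is unrestricted, it exceeds the order $MD_g/K$ by a factor as large as $(m/\ln m)^{1/4}$.

Second, we attain $\Psi_K(m)$ while keeping the other two terms of (2) (Theorem 1). For linear $f$ with exact gradients and unrestricted $BD_{h^*}$, the non-randomized query complexity of reaching error $\epsilon MD_g$ is therefore

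$$\min\{\epsilon^{-2},\ m^{1/3}\epsilon^{-2/3},\ m,\ d\},$$

up to a factor $O(\ln^{1/3}m)$ (Corollary 2).

Third, we show that the hardness requires a single high-dimensional term. If $h$ is a sum of terms on separate blocks of at most $q$ coordinates, the middle term of (2) can be made $O(\sqrt q\,MD_g/K)$. The factor $\sqrt q$ disappears for sums of Euclidean norms (Theorem 2).

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathbb B$ is the Euclidean unit ball, and $[n]=\{1,\dots,n\}$. For $Q\succeq0$, we write $\|z\|_Q^2=\langle z,Qz\rangle$, and $Q^\dagger$ is the pseudo-inverse. The bounds $B,M,D_g,D_{h^*}$ are positive, and $L,\sigma\ge0$. Labels beginning with "S" refer to the supplemental material after the references.

## 2 ALGORITHMS

Let $Z$ be the closure of $\operatorname{dom}h^*-\operatorname{dom}h^*$. It is compact, convex and symmetric. For $y\in\operatorname{dom}h^*$ and every $x$,

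$$\langle A^Ty,x\rangle-h^*(y)\le h(Ax)\le h(0)+M\|x\|.$$

Hence $\|A^Ty\|\le M$, and so

$$\|A^Tz\|\le2M\qquad(z\in Z).\tag{5}$$

John's theorem [11], applied in the span of $Z$, provides a matrix

$$C=\sum_j\mu_jz_jz_j^T,\qquad z_j\in Z,\quad\mu_j>0,\quad\sum_j\mu_j\le m,\tag{6}$$

whose range is that span and which satisfies $\|z\|_{C^\dagger}\le1$ on $Z$. In particular, $\langle u,z\rangle\le\|u\|_C\|z\|_{C^\dagger}$ for $z\in Z$ and all $u$. The matrix $C$ depends only on $h$. By (5) and (6),

$$\operatorname{tr}(A^TCA)\le4mM^2.\tag{7}$$

Algorithm 1 is an accelerated stochastic method [6] with smoothing [12], in which the dual metric $Q_k$ may grow. Write $\Gamma_k=k(k+1)/2$ and $\Delta^k=x^k-x^{k-1}$.

---

**Algorithm 1** Stochastic Primal-Dual Method with a Growing Dual Metric

**Input:** horizon $K$, a metric rule, and its constant $\Lambda$

**Initialize:** $\bar x^0=x^0\in\operatorname{dom}g$, $\ \bar y^0=y^0\in\operatorname{dom}h^*$, $\ \eta=4L+(4\Lambda K+\sigma K^{3/2})/D_g$

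**For** $k=1,\dots,K$:

Set $\tilde x^k=(\Gamma_{k-1}\bar x^{k-1}+kx^{k-1})/\Gamma_k$ and obtain a stochastic gradient $v^k$ at $\tilde x^k$. Compute

$$y^k\in\arg\max_y\ \Gamma_k\big[\langle A\tilde x^k,y\rangle-h^*(y)\big]-\tfrac12\|y-y^0\|_{Q_k}^2,\tag{8}$$

$$x^k=\operatorname{prox}_{(k/\eta)g}\big(x^{k-1}-(k/\eta)(v^k+A^Ty^k)\big).\tag{9}$$

Set $\bar x^k=(\Gamma_{k-1}\bar x^{k-1}+kx^k)/\Gamma_k$ and $\bar y^k=(\Gamma_{k-1}\bar y^{k-1}+ky^k)/\Gamma_k$.

**Output:** $(\bar x^K,\bar y^K)$

---

The maximum in (8) is attained because $h^*$ is closed and has bounded domain. We use two metric rules.

**Rule I (fixed metric).** Set $\Lambda=\min\{BD_{h^*},2M\sqrt K\}$ and $Q_k=(\Lambda KD_g/D_{h^*}^2)I$.

**Rule II (learned metric).** Set

$$\beta=2M\sqrt{m/K},\qquad\Lambda=\sqrt{\beta^2+4M^2},\qquad\lambda=KD_g/\Lambda.$$

Maintain an orthogonal projector $\Pi$ on $\mathbb R^d$, initially zero, and use

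$$Q_k=\lambda\big(\beta^2C^\dagger+A\Pi A^T\big).$$

After (9), let $w=(I-\Pi)\Delta^k$. Accept the step if $\|Aw\|_C\le\beta\|w\|$. Otherwise add $w$ to the range of $\Pi$, update $Q_k$, and repeat (8) and (9) with the same $v^k$.

*Remark 1.* Once $Ax^0$ is known, each execution of (8) and (9) needs only the two products $A^Ty^k$ and $Ax^k$. The vector $A\tilde x^k$ is a combination of earlier products. The identity $Aw=A\Delta^k-A\Pi\Delta^k$ lets us maintain $A\Pi$ without further queries.

### 2.1 Extension to Multiple Nonsmooth Terms

Suppose that $h(Ax)=\sum_{i=1}^ph_i(A_ix)$ with $A_i\in\mathbb R^{m_i\times d}$, as in [1, Section 2.1]. Here $A$ stacks the $A_i$, and $M$ is a Lipschitz constant of the whole sum. Define $Z_i$ and $C_i$ from $h_i$ as above, so that $Z=\prod_iZ_i$. Let $\chi>0$ satisfy

$$\|u\|_{C_i}\le\chi\max_{z\in Z_i}\langle u,z\rangle\qquad\text{for all }i\text{ and }u.\tag{10}$$

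By (6), we may take $\chi=\max_i\sqrt{m_i}$. If every $h_i$ is a multiple of the Euclidean norm, we may take $\chi=1$. This covers the graph and overlapping group penalties in [1].

**Rule III (blockwise metric).** Set $\Lambda=4\chi M$, and let $Q_k$ be block diagonal with blocks $s_{i,k-1}C_i^\dagger$, where

$$s_{i,k}=\Big(\sum_{j=1}^kj^2\|A_i\Delta^j\|_{C_i}^2\Big)^{1/2}.$$

These are AdaGrad weights [13]. Their analysis uses the averaging argument behind the little Grothendieck inequality [14].

## 3 CONVERGENCE ANALYSIS

**Preliminaries.** From now on, $x^k$, $y^k$ and $Q_k$ refer to accepted steps. Under all three rules, $0\preceq Q_1\preceq\dots\preceq Q_K$. Define $\Sigma=\sum_{k=1}^K\|\Delta^k\|^2$ and

$$e_k=\max_{z\in Z}\Big[k\langle A\Delta^k,z\rangle-\tfrac12\|z\|_{Q_k}^2\Big],\qquad\mathcal R=\tfrac12\max_{z\in Z}\|z\|_{Q_K}^2+\sum_{k=1}^Ke_k.$$

**Main Results.** We first give a sufficient condition on the metrics and then apply it to the three rules. The proofs are in Sections S-1 and S-2.

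**Proposition 1.** *Suppose that the metrics in Algorithm 1 are positive semidefinite and nondecreasing, and that every run satisfies*

$$\mathcal R\le\Lambda K\,(D_g+\Sigma/D_g).\tag{11}$$

*Then*

$$\mathbb E\,G(\bar x^K,\bar y^K)\le\frac{4LD_g^2}{K^2}+\frac{6\Lambda D_g}{K}+\frac{5\sigma D_g}{\sqrt K}.$$

**Theorem 1.** *Let $1\le K\le m$. Run Algorithm 1 with whichever of Rules I and II has the smaller $\Lambda$. It uses $K$ stochastic gradients and at most $4K$ queries, and*

$$\mathbb E\,G(\bar x^K,\bar y^K)\le\frac{4LD_g^2}{K^2}+18D_g\Psi_K(m)+\frac{5\sigma D_g}{\sqrt K}.$$

**Theorem 2.** *In the setting of Section 2.1, for any $K\ge1$, Algorithm 1 with Rule III uses $K$ stochastic gradients and at most $2K+1$ queries, and*

$$\mathbb E\,G(\bar x^K,\bar y^K)\le\frac{4LD_g^2}{K^2}+\frac{24\chi MD_g}{K}+\frac{5\sigma D_g}{\sqrt K}.$$

*Remark 2.* By (7), using $C$ as a fixed preconditioner in (2) gives a middle term $O(\sqrt m\,MD_g/K)$. Learning the metric gains a further factor $\sqrt K$. Unlike the method of [1], Algorithm 1 uses the value of $K$.

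## 4 LOWER BOUND

### 4.1 Statement and Consequences

**Theorem 3.** *Let $K\ge1$, $m\ge2K$ and $d\ge2K+2$, and fix $B,M,D_g,D_{h^*}>0$. Let $g$ be the indicator function of $(D_g/2)\mathbb B$. There are a linear function $f$ and a norm $h$ on $\mathbb R^m$, with $\operatorname{diam}\operatorname{dom}h^*\le D_{h^*}$, that have the following property.*

*For every non-randomized method that knows $f,g,h$, receives exact gradients, and makes at most $K$ queries, there is a matrix $A$ satisfying $\|A\|\le B$ and (3) on which the output $\hat x$ obeys*

$$P(\hat x)-P^*\ge\frac{D_g}{300}\,\Psi_K\!\Big(\frac m{\ln m}\Big).$$

To include the other two terms of (2), we use the classical bounds of [15] (see also [6]). There is an absolute constant $c_0\ge4$ such that, if $d\ge c_0K$, $h\equiv0$, and $g$ is as above, every non-randomized method using $K$ stochastic gradients has worst-case expected error $\Omega(LD_g^2/K^2+\sigma D_g/\sqrt K)$.

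**Corollary 1.** *Let $4\le K\le m/2$ and $d\ge c_0K$. Let $\mathcal E_K$ be the minimax expected error, over the problems of Section 1, of non-randomized methods making at most $K$ calls to each oracle. There are absolute constants $c_1,c_2>0$ such that*

$$c_1\Big[\frac{LD_g^2}{K^2}+D_g\Psi_K\Big(\frac m{\ln m}\Big)+\frac{\sigma D_g}{\sqrt K}\Big]\le\mathcal E_K\le c_2\Big[\frac{LD_g^2}{K^2}+D_g\Psi_K(m)+\frac{\sigma D_g}{\sqrt K}\Big].$$

**Corollary 2.** *Let $L=\sigma=0$, $m,d\ge2$ and $\epsilon\in(0,1)$, and allow arbitrary finite $B$ and $D_{h^*}$. Let $N$ be the least number of queries with which a non-randomized method guarantees $P(\hat x)-P^*\le\epsilon MD_g$. There are absolute constants $c_3,c_4>0$ such that*

$$\Big\lfloor c_3\min\Big\{\epsilon^{-2},\Big(\frac m{\ln m}\Big)^{1/3}\epsilon^{-2/3},m,d\Big\}\Big\rfloor\le N\le c_4\min\big\{\epsilon^{-2},m^{1/3}\epsilon^{-2/3},m,d\big\}.$$

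*Remark 3.* Suppose that $BD_{h^*}$ is unrestricted and $d$ is large. For $K\le\sqrt{m/\ln m}$, no non-randomized method improves the order of the subgradient rate, even with complete knowledge of $h$. Once $K$ is much larger than $\sqrt m$, Theorem 1 does improve it. Moreover, $\Psi_K(m)\le m^{1/4}M/K$. The best replacement for $BD_{h^*}$ in (2) that depends only on $m$ and $M$ is therefore $m^{1/4}M$, up to a factor $O(\ln^{1/4}m)$.

*Remark 4.* We do not know whether the logarithm can be removed, or whether internal randomization improves the rate.

### 4.2 A Hard Norm

Define $T\in\mathbb R^{K\times(K+1)}$ by $(T\xi)_t=\xi_{t-1}-\xi_t$ for $\xi=(\xi_0,\dots,\xi_K)$. Then $\|T\|\le2$. Let $\mathbf 1_j\in\mathbb R^K$ have ones in its first $j$ coordinates and zeros elsewhere. Then

$$\langle T^T\mathbf 1_j,\xi\rangle=\xi_0-\xi_j,\qquad\|T^T\mathbf 1_j\|\le\sqrt2.\tag{12}$$

As in [3, 4, 7], the hard matrix is a difference operator written in bases that an adversary chooses in response to the queries. The new ingredient is the following proposition.

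**Proposition 2.** *Let $m\ge2K$ and $\kappa=\sqrt{K\ln m/m}$. There are a symmetric convex body $Y\subseteq2\sqrt K\,\mathbb B$ in $\mathbb R^m$ and a deterministic rule with the following property. The rule receives arbitrary vectors $y_1,\dots,y_K$ one at a time. After receiving $y_t$, it returns a vector $r_t$ orthogonal to $y_1,\dots,y_t$. The matrix $R=[r_1,\dots,r_K]$ always satisfies:*

1. *$\|R\|\le4/3$;*
2. *$R^Ty^\circ=\mathbf 1_K$ for some $y^\circ\in Y$;*
3. *$\|T^TR^Ty\|\le2+96\kappa\sqrt K$ for every $y\in Y$.*

The norm $h$ will be a multiple of the support function of $Y$. Property 2 certifies that the output of the method is poor, and property 3 controls $M$. The difficulty is that $Y$ is fixed first. It must contain a certificate for every possible run, and the certificates of all other runs must be harmless in the present one.

We arrange this with a Euclidean analogue of a tree code [16]. Each node of a tree carries a random vector, and $Y$ is generated by the sums along root-to-leaf paths. The adversary follows one path. If another path leaves it after $j$ steps, then $R^T$ maps that path's sum close to $\mathbf 1_j$. By (12), the vector $T^T\mathbf 1_j$ has bounded length, however large $j$ is.

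The method knows the tree, so the vectors on the chosen path must be corrected to be exactly orthogonal to its queries. We keep these corrections small in operator norm with the barrier argument of Batson, Spielman and Srivastava [17]. Sections S-3 to S-5 contain the proofs.

# Supplemental Material

## S-1 Proof of Proposition 1

Fix $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}h^*$.

**Dual steps.** We follow the analysis of optimistic follow-the-regularized-leader [18]. On $\operatorname{dom}h^*$, define $\psi_0=0$ and

$$\psi_k(y)=\sum_{j=1}^kj\big[\langle Ax^j,y\rangle-h^*(y)\big]-\tfrac12\|y-y^0\|_{Q_k}^2.$$

Since $\Gamma_k\tilde x^k=\sum_{j\le k}jx^j-k\Delta^k$, the point $y^k$ maximizes $\psi_k(y)-k\langle A\Delta^k,y\rangle$. This function is $1$-strongly concave in the seminorm $\|\cdot\|_{Q_k}$. Therefore

$$\psi_k(y)\le\psi_k(y^k)+k\langle A\Delta^k,y-y^k\rangle-\tfrac12\|y-y^k\|_{Q_k}^2\le\psi_k(y^k)+e_k.$$

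The metrics are nondecreasing, so

$$\psi_k(y^k)\le\sup\psi_{k-1}+k\big[\langle Ax^k,y^k\rangle-h^*(y^k)\big].$$

Induction on $k$, together with $y-y^0\in Z$, gives

$$\Gamma_K\big[\langle A\bar x^K,y\rangle-h^*(y)\big]\le\sum_kk\big[\langle Ax^k,y^k\rangle-h^*(y^k)\big]+\mathcal R.\tag{13}$$

**Primal steps.** Let $\zeta^k=v^k-\nabla f(\tilde x^k)$. We have $\bar x^k-\tilde x^k=k\Delta^k/\Gamma_k$ and $k^2\le2\Gamma_k$. Smoothness and convexity of $f$ give

$$\Gamma_kf(\bar x^k)\le\Gamma_{k-1}f(\bar x^{k-1})+kf(x)+k\langle v^k-\zeta^k,x^k-x\rangle+L\|\Delta^k\|^2.$$

Optimality in (9) gives

$$k\big[\langle v^k+A^Ty^k,x^k-x\rangle+g(x^k)-g(x)\big]\le\tfrac\eta2\big(\|x-x^{k-1}\|^2-\|x-x^k\|^2-\|\Delta^k\|^2\big).$$

Sum both inequalities over $k$, add (13), and apply Jensen's inequality to $g$ and $h^*$. This yields

$$\Gamma_K\big[S(\bar x^K,y)-S(x,\bar y^K)\big]\le\mathcal R+\tfrac\eta2D_g^2-\big(\tfrac\eta2-L\big)\Sigma+\sum_kk\langle\zeta^k,x-x^k\rangle.\tag{14}$$

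**Noise.** Write $x-x^k=(x-x^0)+(x^0-x^{k-1})-\Delta^k$. The last sum in (14) is then at most

$$D_g\Big\|\sum_kk\zeta^k\Big\|+\sum_kk\langle\zeta^k,x^0-x^{k-1}\rangle+\frac1\eta\sum_kk^2\|\zeta^k\|^2+\frac\eta4\Sigma.$$

This bound does not depend on $(x,y)$. The $\zeta^k$ are martingale differences, and $x^{k-1}$ is determined before $v^k$ is drawn. The first three terms therefore have expectations at most $\sigma D_gK^{3/2}$, $0$, and $\sigma^2K^3/\eta\le\sigma D_gK^{3/2}$.

After inserting (11), the total coefficient of $\Sigma$ is $\Lambda K/D_g+L-\eta/4\le0$. Taking the supremum over $(x,y)$ and then the expectation gives

$$\Gamma_K\,\mathbb E\,G(\bar x^K,\bar y^K)\le2LD_g^2+3\Lambda KD_g+\tfrac52\sigma D_gK^{3/2}.$$

The claim follows from $\Gamma_K\ge K^2/2$. ∎

## S-2 Proofs of Theorems 1 and 2

We verify (11) for each rule.

**Rule I.** The first term of $\mathcal R$ is at most $\Lambda KD_g/2$. If $\Lambda=BD_{h^*}$, maximizing over all $z\in\mathbb R^m$ gives $e_k\le\Lambda K\|\Delta^k\|^2/(2D_g)$. If $\Lambda=2M\sqrt K$, then (5) gives

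$$\sum_ke_k\le2MK\sum_k\|\Delta^k\|\le\Lambda K\sqrt\Sigma\le\tfrac12\Lambda K(D_g+\Sigma/D_g).$$

In both cases (11) holds.

**Rule II.** For $z\in Z$,

$$\|z\|_{Q_k}^2=\lambda\big(\beta^2\|z\|_{C^\dagger}^2+\|\Pi A^Tz\|^2\big)\le\lambda\Lambda^2=\Lambda KD_g.$$

At an accepted step,

$$\langle A\Delta^k,z\rangle\le\|\Pi\Delta^k\|\,\|\Pi A^Tz\|+\beta\|w\|\,\|z\|_{C^\dagger}\le\lambda^{-1/2}\|\Delta^k\|\,\|z\|_{Q_k}.$$

Thus $e_k\le k^2\|\Delta^k\|^2/(2\lambda)\le\Lambda K\|\Delta^k\|^2/(2D_g)$, and (11) holds.

The vectors $w/\|w\|$ from rejected steps are orthonormal, and each contributes more than $\beta^2$ to $\operatorname{tr}(A^TCA)$. By (7), this trace is at most $K\beta^2$. Hence there are at most $K-1$ rejections in the whole run. By Remark 1, there are at most $1+2(2K-1)<4K$ queries.

For $K\le m$, Rule II has $\Lambda\le3M\sqrt{m/K}$. The smaller of the two constants is therefore at most $3K\Psi_K(m)$. Proposition 1 now gives Theorem 1. ∎

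**Rule III.** Let $b=k\|A_i\Delta^k\|_{C_i}$ and $s=s_{i,k-1}$. If $b=0$, block $i$ contributes nothing to $e_k$. Otherwise it contributes at most

$$\max_{0\le r\le1}\big(br-\tfrac12sr^2\big)\le\frac{b^2}{\max\{2s,b\}}\le\frac{2b^2}{2s+b}\le2(s_{i,k}-s_{i,k-1}).$$

The first term of $\mathcal R$ is at most $\frac12\sum_is_{i,K}$. Hence $\mathcal R\le\frac52\sum_is_{i,K}$.

For Euclidean vectors $u_k$ and independent uniform signs $\varsigma_k$, the Khinchin–Kahane inequality [19] states that $(\sum_k\|u_k\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_k\varsigma_ku_k\|$. Fix the run and put $\xi=\sum_k\varsigma_kk\Delta^k$. By (10) and (5),

$$\sum_is_{i,K}\le\sqrt2\,\mathbb E_\varsigma\sum_i\|A_i\xi\|_{C_i}\le\sqrt2\chi\,\mathbb E_\varsigma\max_{z\in Z}\langle A\xi,z\rangle\le2\sqrt2\chi MK\sqrt\Sigma.$$

Therefore $\mathcal R\le5\sqrt2\chi MK\sqrt\Sigma\le4\chi MK(D_g+\Sigma/D_g)$. Proposition 1 and Remark 1 give Theorem 2. ∎

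## S-3 Proof of Proposition 2

If $\kappa>1/40$, take $Y=\sqrt K\,\mathbb B$. Choose $r_t$ to be a unit vector orthogonal to $y_1,\dots,y_t$ and $r_1,\dots,r_{t-1}$, which is possible since $m\ge2K$. Then $\|R\|=1$, and $y^\circ=\sum_tr_t$ gives property 2. Property 3 holds because $2\sqrt K\le80\kappa\sqrt K$.

From now on, assume $\kappa\le1/40$. This implies $m\ge4$, so $\ln m\ge1$.

Consider the tree whose nodes are the words over $[m]$ of length at most $K$. The children of $\nu$ are the words $\nu i$ with $i\in[m]$. The *path* of a leaf $\omega\in[m]^K$ consists of its nonempty prefixes $\omega|_1,\dots,\omega|_K$.

**Lemma S-1.** *There are vectors $\phi_\nu\in\mathbb R^m$, indexed by the non-root nodes, with the following properties.*

*(a) For any two leaves, possibly equal, let $\Xi$ have one column $\phi_\nu$ for each node in the union of their paths. Then $\|\Xi^T\Xi-I\|\le9\kappa$.*

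*(b) Every non-leaf node $\nu$ satisfies $\sum_{i=1}^m\phi_{\nu i}\phi_{\nu i}^T\preceq9I$.*

*Proof.* Draw the vectors independently from $\mathcal N(0,I/m)$. We use [20, Theorem II.13]: for an $m\times k$ matrix with such columns and $k\le m$, all singular values lie within $\sqrt{k/m}+t$ of $1$, except with probability at most $2e^{-mt^2/2}$.

Take $t=\sqrt8\,\kappa$, so that this probability is $2m^{-4K}$. There are $m^{2K}$ pairs of leaves and at most $m^K$ non-leaf nodes. The total failure probability is at most $4m^{-2K}<1$. Fix an outcome with no failure.

In (a), we have $k\le2K$, so the singular values lie within $3\sqrt2\,\kappa$ of $1$. Their squares lie within $3\sqrt2\,\kappa(2+3\sqrt2\,\kappa)\le9\kappa$ of $1$. In (b), we have $k=m$, and the largest singular value is at most $2+t\le3$. ∎

The next lemma is the upper-barrier step of [17], stated for vectors that arrive online.

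**Lemma S-2.** *Let $\theta>0$. In each of $K$ rounds, we are shown vectors $c_1,\dots,c_m\in\mathbb R^K$ with $\frac1m\sum_ic_ic_i^T\preceq\theta I$. They may depend on our earlier choices. We can choose one of them, $c^t$, in each round $t$ so that $\sum_{t=1}^Kc^t(c^t)^T\preceq4K\theta I$.*

*Proof.* Let $H_t=2\theta(K+t)I-\sum_{j\le t}c^j(c^j)^T$. We maintain $H_t\succ0$ and $\operatorname{tr}H_t^{-1}\le1/(2\theta)$. Both hold at $t=0$.

Given $H_t$, put $J=(H_t+2\theta I)^{-1}$ and $\delta=\operatorname{tr}H_t^{-1}-\operatorname{tr}J$. Comparing eigenvalues shows that $\delta\ge2\theta\operatorname{tr}J^2>0$. The candidates in the next round therefore satisfy

$$\frac1m\sum_i\Big(c_i^TJc_i+\frac{c_i^TJ^2c_i}{\delta}\Big)\le\theta\operatorname{tr}J+\frac12<1.$$

Choose a candidate $c$ whose summand is less than $1$. Then $c^TJc<1$, so $H_{t+1}=J^{-1}-cc^T\succ0$. By the Sherman–Morrison formula,

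$$\operatorname{tr}H_{t+1}^{-1}=\operatorname{tr}J+\frac{c^TJ^2c}{1-c^TJc}\le\operatorname{tr}J+\delta=\operatorname{tr}H_t^{-1}.$$

Finally, $H_K\succ0$ gives the claim. ∎

**The body.** For each leaf $\omega$, let $q_\omega=\sum_{t=1}^K\phi_{\omega|_t}$. Define

$$Y=\operatorname{conv}\{\pm q_\omega:\omega\in[m]^K\}+\rho\,\mathbb B,\qquad\rho=24\kappa\sqrt K.$$

By Lemma S-1(a), the matrix of vectors on any one path has all its singular values in $[5/6,7/6]$. Hence $\|q_\omega\|\le\frac76\sqrt K$. Since $\rho\le\frac35\sqrt K$, we have $Y\subseteq2\sqrt K\,\mathbb B$.

**The rule.** Start at the root. On receiving $y_t$, extend the orthonormal list $w_1,\dots,w_{t-1}$ by a vector $w_t$ so that $y_t\in\operatorname{span}\{w_1,\dots,w_t\}$. At the current node $\nu$, form the candidates

$$c_i=\big(\langle w_1,\phi_{\nu i}\rangle,\dots,\langle w_t,\phi_{\nu i}\rangle,0,\dots,0\big)\in\mathbb R^K,\qquad i\in[m].$$

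By Lemma S-1(b), they satisfy the hypothesis of Lemma S-2 with $\theta=9/m$. Move to the child $\nu i$ selected by that lemma, and return

$$r_t=\phi_{\nu i}-\sum_{j\le t}\langle w_j,\phi_{\nu i}\rangle w_j.$$

This vector is orthogonal to $y_1,\dots,y_t$.

**Property 1.** Let $\omega$ be the final leaf and $\Phi=[\phi_{\omega|_1},\dots,\phi_{\omega|_K}]$. Then $R=\Phi-V$, where $V=[w_1,\dots,w_K][c^1,\dots,c^K]$. Lemma S-2 gives

$$\|V\|\le6\sqrt{K/m}\le6\kappa\le1/6.$$

All singular values of $R$ therefore lie in $[2/3,4/3]$.

**An estimate for all leaves.** Let $\omega'$ be any leaf, and let $j$ be the length of its longest common prefix with $\omega$. Take $\Xi$ from Lemma S-1(a) for this pair. We can write $q_{\omega'}=\Xi b$, where $b$ is a zero-one vector with $K$ ones. Then $\|\Xi^Tq_{\omega'}-b\|\le9\kappa\sqrt K$.

Restricting to the coordinates on the path of $\omega$ gives $\|\Phi^Tq_{\omega'}-\mathbf 1_j\|\le9\kappa\sqrt K$. Also, $\|V^Tq_{\omega'}\|\le7\kappa\sqrt K$. Hence

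$$\|R^Tq_{\omega'}-\mathbf 1_j\|\le16\kappa\sqrt K.\tag{15}$$

**Property 2.** Put $e=R^Tq_\omega-\mathbf 1_K$ and $y^\circ=q_\omega-R(R^TR)^{-1}e$. Then $R^Ty^\circ=\mathbf 1_K$. By (15) with $\omega'=\omega$,

$$\|y^\circ-q_\omega\|\le\tfrac32\|e\|\le\rho.$$

Thus $y^\circ\in Y$.

**Property 3.** For any leaf $\omega'$ and any $u\in\mathbb B$, equations (12) and (15) give

$$\|T^TR^T(\pm q_{\omega'}+\rho u)\|\le\sqrt2+32\kappa\sqrt K+\tfrac83\rho=\sqrt2+96\kappa\sqrt K.$$

Convexity extends the bound to all of $Y$. ∎

## S-4 Proof of Theorem 3

**The known functions.** Take $Y$ and the rule from Proposition 2, and fix a unit vector $a_0\in\mathbb R^d$. Set

$$s=\frac{\sqrt K}{98}\Psi_K\Big(\frac m{\ln m}\Big)=\frac1{98}\min\Big\{M,\ \frac{BD_{h^*}}{\sqrt K},\ \frac M{\kappa\sqrt K}\Big\},$$

$$f(x)=-s\langle a_0,x\rangle,\qquad h(u)=\frac{3s}B\max_{y\in Y}\langle u,y\rangle.$$

Then $h$ is a norm. The set $\operatorname{dom}h^*=(3s/B)Y$ has diameter at most $12s\sqrt K/B\le D_{h^*}$.

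**The adversary.** We may assume that the method makes exactly $K$ queries $(x_t,y_t)$. Write $x_{K+1}=\hat x$. Before query $t$, the vectors $a_0,\dots,a_{t-1}$ and $r_1,\dots,r_{t-1}$ have been chosen. Give $y_t$ to the rule to obtain $r_t$. Answer the query with $B/3$ times the pair

$$\Big(\sum_{j<t}\langle a_{j-1}-a_j,x_t\rangle r_j+\langle a_{t-1},x_t\rangle r_t,\quad\sum_{j<t}\langle r_j,y_t\rangle(a_{j-1}-a_j)\Big).\tag{16}$$

Since the method is non-randomized, this determines $x_{t+1}$. Now choose a unit vector $a_t$ orthogonal to $a_0,\dots,a_{t-1}$ and to $x_1,\dots,x_{t+1}$. This is possible because there are at most $2K+1<d$ constraints.

At the end, let $U=[a_0,\dots,a_K]$ and

$$A=\frac B3\,RTU^T=\frac B3\sum_{j=1}^Kr_j(a_{j-1}-a_j)^T.$$

For $j\ge t$, we have $a_j\perp x_t$ and $r_j\perp y_t$. The answer to query $t$ therefore equals $(Ax_t,A^Ty_t)$. So the method, run on this fixed matrix, makes the same queries and outputs $\hat x$.

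**Admissibility.** The columns of $U$ are orthonormal. Property 1 gives $\|A\|\le\frac B3\cdot\frac43\cdot2\le B$. By property 3, the Lipschitz constant of $h\circ A$ is

$$s\max_{y\in Y}\|T^TR^Ty\|\le98\,s\max\{1,\kappa\sqrt K\}\le M.$$

**The error.** Property 2 and (12) give $h(Ax)\ge s\langle a_0-a_K,x\rangle$ for all $x$. Since $a_K\perp\hat x$,

$$P(\hat x)\ge-s\langle a_K,\hat x\rangle=0.$$

On the other hand, the point $x^\star=\frac{D_g}{2\sqrt{K+1}}\sum_{t=0}^Ka_t$ belongs to $\operatorname{dom}g$ and satisfies $Ax^\star=0$. Therefore

$$P(\hat x)-P^*\ge-P(x^\star)=\frac{sD_g}{2\sqrt{K+1}}\ge\frac{D_g}{196\sqrt2}\,\Psi_K\Big(\frac m{\ln m}\Big).$$

Since $196\sqrt2<300$, the theorem follows. ∎

## S-5 Proofs of Corollaries 1 and 2

**Corollary 1.** For the upper bound, apply Theorem 1 with horizon $\lfloor K/4\rfloor\ge K/8$. For the lower bound, the problem class contains both the instances of Theorem 3 and the classical instances with $h\equiv0$. The minimax error is at least the larger of the two bounds, and hence at least their average. ∎

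**Corollary 2.** With $\min\{m,d\}$ queries, a method recovers $A$ and solves the problem exactly. Now let

$$K=\big\lceil\min\{(18/\epsilon)^2,\ m^{1/3}(18/\epsilon)^{2/3}\}\big\rceil.$$

If $K\le m$, Theorem 1 shows that $4K$ queries suffice. Otherwise $m<K$ queries suffice. This proves the upper bound.

For the lower bound, let $K$ be the integer on the left side of the claim. There is nothing to prove if $K=0$. If $K\ge1$ and $c_3$ is a sufficiently small absolute constant, then $m\ge2K$, $d\ge2K+2$, and

$$K<\min\big\{(300\epsilon)^{-2},\ (m/\ln m)^{1/3}(300\epsilon)^{-2/3}\big\}.$$

Apply Theorem 3 with $BD_{h^*}=M\sqrt K$. Every non-randomized method with at most $K$ queries has error greater than $\epsilon MD_g$ on some instance. Hence $N>K$. ∎
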